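# Sharp logarithmic bounds on posterior divergence times for sequences with interacting sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mihaescu and Steel showed that, under an exponential prior, two binary sequences of length $k$ with independent symmetric sites cannot support a divergence time beyond $(\frac12+o(1))\log k$. We determine the corresponding limit for every reversible substitution model with positive rates and finite-range dependence between sites, and for any number of sequences. The limit is the time $t_*$ at which the transition matrix of the whole sequence has trace 2. For all data, the posterior of a branch length has an exponential tail beyond $t_*+O(\log\log k)$. On each fixed tree, some data concentrate this posterior within $O(\log\log k)$ of $t_*$. For translation-invariant rates, $t_*\sim\lambda^{-1}\log k$, where $\lambda$ is the spectral gap on the infinite sequence. The dependence between sites need not be weak.

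*Keywords:* Bayesian estimation, context-dependent substitution, branch lengths, uniform mixing time

## 1. Introduction

Suppose that two sequences of length $k$ descend from an unobserved ancestor, and that the total time $T$ separating them has an exponential prior. How far into the past can the data push the posterior of $T$? Mihaescu and Steel [1] studied this question for binary sites that flip independently at rate 1. They proved that, for each $c>1$, the posterior probability of $T>\frac c2\log k$ tends to 0 uniformly in the data. They also suggested extensions to four states and to more than two sequences.

Their proof uses an explicit formula for the likelihood in terms of the Hamming distance. In DNA, however, the substitution rate at a site depends on its neighbours [2], and there is then usually no such formula. Mathews and Schmidler [3] obtained posterior bounds for dependent sites when the two sequences differ in at most $ck/\log k$ positions, for a small constant $c$. That condition excludes the deep divergences with which [1] is concerned. Here we treat dependent sites and arbitrary data, and find the optimal leading term.

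Fix an alphabet $\mathcal A$ of size $q\ge2$, an integer $r\ge1$ and a number $\gamma\ge1$. A *local model* on $[k]=\{1,\dots,k\}$ is a reversible continuous-time Markov chain on $\mathcal A^k$ that changes one letter at a time. The rate $c_i(x,a)$ at which site $i$ changes to $a\neq x_i$ must lie in $[1/\gamma,\gamma]$ and depend on $x$ only through the letters $x_j$ with $|j-i|\le r$. The rates may vary with $i$. For example, one may take a reversible nucleotide model with positive rates, and multiply the rates at sites lying in a CpG pair by any fixed positive factor.

Write $P_t$ for the transition matrix, $\pi$ for the stationary law, and $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ for the $q^k$ eigenvalues of minus the generator. Define $t_*$ by

$$\sum_{j\ge1}e^{-\lambda_jt_*}=1.\tag{1}$$

For the model of [1] this reads $(1+e^{-2t_*})^k=2$, so $t_*=\frac12\log k+O(1)$.

We run the stationary chain on an unrooted tree with $n\ge2$ leaves and no vertices of degree 2. The edge lengths have independent exponential priors of rate $\psi>0$. The data $D$ are the sequences at the leaves, and $T$ denotes the length of any one chosen edge. The case $n=2$ is the two-sequence problem.

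Section 2 shows that no data place appreciable posterior mass beyond $t_*+O(\log\log k)$, uniformly over trees. Section 3 shows that some data attain this bound, up to $O(\log(n\log k))$. Section 4 identifies the limit of $t_*/\log k$ for translation-invariant rates. Reversibility and finite range are used throughout. Neither is needed in [3], so those results and ours are complementary.

The main step is to locate the time after which $P_t(x,y)/\pi(y)$ is close to 1 for *all* $x,y$. Logarithmic Sobolev inequalities bound this time by $O(\log k)$ [4], but their constant is not sharp in general. Lubetzky and Sly [5,6] found sharp mixing times in total variation for monotone or high-temperature spin systems; see [7,8] for recent work on cutoff. Total variation does not control individual data sets of exponentially small probability.

We borrow two ideas from [5,6]: projecting onto the sites that a short run of the chain has not forgotten, and estimating local distributions by hypercontractivity (see also [9]). To pass to all data and all interaction strengths, we erase sparse intervals by regeneration, estimate an $L^{1+\delta}$ norm by a renewal argument, and then upgrade this norm to $L^2$.

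## 2. Upper bounds that hold for all data

Positive constants $C,c$, implied constants, and the meaning of "$k$ large" depend only on $q,r,\gamma$ unless stated otherwise. The values of $C,c$ may change from line to line.

**Theorem 1.** *There is a constant $C$ such that the following holds for all large $k$. For every local model, every tree and chosen edge, all data $D$, and all $u\ge0$,*

$$\mathbb P\big[T>t_*+C\log\log k+u\mid D\big]\le3e^{-\psi u}.$$

*Moreover, $\lambda_1\ge1/C$ and $C^{-1}\log k\le t_*\le\lambda_1^{-1}\log k+C\log\log k$.*

The proof needs five lemmas. The first three are standard, and are proved here because we need them uniformly over rates that vary between sites.

Norms and inner products are taken with respect to $\pi$, and $\pi_V$ is the marginal on a set $V$ of sites. The *$d$-neighbourhood* of an interval consists of the sites of $[k]$ within distance $d$ of it. Put

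$$b=\log(q\gamma^2),\qquad\Lambda=q\gamma,\qquad\ell=\lceil(\log k)^2\rceil,\qquad h_t(x,y)=P_t(x,y)/\pi(y).$$

By detailed balance, changing the letter at $i$ multiplies $\pi(x)$ by a factor in $[\gamma^{-2},\gamma^2]$ that depends only on letters within distance $r$ of $i$. Hence

$$\pi_V(x_V)\ge e^{-b|V|},\tag{2}$$

and the law of $x_V$ given the other letters depends only on those within distance $r$ of $V$. Freezing the letters outside an interval gives a local model on that interval, whose stationary law is this conditional law.

**Lemma 2.** *If $U$ lies to the left of $V$, with at least $d\ge r$ sites between them, then*

$$\left|\frac{\pi_{U\cup V}(x_U,x_V)}{\pi_U(x_U)\pi_V(x_V)}-1\right|\le Ce^{-cd}.$$

**Proof.** Let $B_0=[1,\max U]$, and let $B_1,\dots,B_m$ be the next $m=\lfloor d/r\rfloor$ blocks of $r$ sites. Under $\pi$, the sequence $x_{B_0},\dots,x_{B_m},x_V$ is a Markov chain. Every transition into one of $B_1,\dots,B_m$ has probability at least $e^{-br}$. By Doeblin's coupling, conditioning on $x_{B_0}$ changes each probability for $x_{B_m}$ by at most $(1-e^{-br})^m$. By (2), the relative change is at most $e^{br}(1-e^{-br})^m$. Averaging gives the claim. □

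In particular, if $k$ is large and $V_1,\dots,V_m$ are intervals separated by at least $\ell$ sites, then

$$\tfrac12\bigotimes_j\pi_{V_j}\le\pi_{V_1\cup\dots\cup V_m}\le2\bigotimes_j\pi_{V_j}.\tag{3}$$

**Lemma 3.** *There is $K=K(q,r,\gamma)$ such that every local model, of any length, satisfies $\lambda_1\ge1/K$ and*

$$\|P_sf\|_2\le\|f\|_{1+\delta}\qquad(0<\delta\le1,\ \ s\ge K\log(1/\delta)).$$

**Proof.** Let $x^{i,a}$ be $x$ with its $i$th letter replaced by $a$. Write

$$\mathcal E_V(f)=\tfrac12\sum_x\sum_{i\in V}\sum_{a\ne x_i}\pi(x)c_i(x,a)\big(f(x^{i,a})-f(x)\big)^2,\qquad\mathcal E=\mathcal E_{[k]},$$

and $\operatorname{Ent}F=\pi[F\log(F/\pi F)]$. For a finite reversible chain, the inequality $\operatorname{Ent}f^2\le K\mathcal E(f)$ for all $f$ implies that $\lambda_1\ge2/K$, and that $\|P_s\|_{2\to a}\le1$ for $2\le a\le1+e^{4s/K}$ [4, Lemma 3.1 and Theorem 3.5]. By duality, it suffices to establish that inequality. We use the recursion of [10,11].

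Let $K(x)$ be the supremum of the best constants over local models with at most $x$ sites. It is finite, by comparison with the model whose rates all equal 1. For large $k$, put $d=\lfloor\sqrt k\rfloor$ and $m=\lfloor d/4\rfloor$. Consider the $m$ pairs

$$U=[1,a+d],\qquad V=[a+1,k],\qquad a=\lceil k/3\rceil+jd,\quad0\le j<m.$$

Each of these intervals has at most $2k/3$ sites, and the $m$ overlaps $U\cap V$ are disjoint.

Let $F>0$ have mean 1. Let $F_1,F_2$ be its conditional expectations given the letters outside $U$ and outside $V$, respectively. With $\varepsilon=Ce^{-cd}$, Jensen's inequality, Lemma 2 and Pinsker's inequality give

$$\begin{aligned}
\operatorname{Ent}F_1+\operatorname{Ent}F_2=\pi[F\log(F_1F_2)]
&\le\operatorname{Ent}F+\log\pi[F_1F_2]\\
&\le\operatorname{Ent}F+\varepsilon\|F_1-1\|_1\|F_2-1\|_1\\
&\le(1+2\varepsilon)\operatorname{Ent}F.
\end{aligned}$$

The difference $\operatorname{Ent}F-\operatorname{Ent}F_1$ is the mean entropy of $F$ under the conditional laws on $U$. It is therefore at most $K(2k/3)\,\mathcal E_U(\sqrt F)$, and likewise for $V$. Thus

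$$(1-2\varepsilon)\operatorname{Ent}F\le K(2k/3)\big(\mathcal E(\sqrt F)+\mathcal E_{U\cap V}(\sqrt F)\big).$$

Averaging over the $m$ pairs bounds the best constant by $(1+1/m)(1-2\varepsilon)^{-1}K(2k/3)$. Hence $K(3x/2)\le(1+Cx^{-1/2})K(x)$ for large $x$, and iteration shows that $K(x)$ is bounded. □

We record two consequences. Let $F_{x,V}$ be the density, with respect to $\pi$, of $\pi$ conditioned to agree with $x$ on $V$. By (2) and Lemma 3,

$$\|P_sF_{x,V}\|_2\le\pi_V(x_V)^{-\delta/(1+\delta)}\le e^{b\delta|V|}\qquad(s\ge K\log(1/\delta)).\tag{4}$$

Also, reversibility gives $h_t(x,\cdot)=P_tF_{x,[k]}$ and

$$|h_{2t}(x,y)-1|\le\|h_t(x,\cdot)-1\|_2\,\|h_t(y,\cdot)-1\|_2.\tag{5}$$

Next, construct the chain from independent Poisson clocks of rate $\Lambda$, one at each site. Each ring carries an independent uniform mark, used to change the letter to $a$ with probability $c_i(x,a)/\Lambda$. We regard the marks as part of the clocks.

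Given an interval $V$, call the sites outside $V$ *exposed* at time 0. A site becomes exposed, permanently, when its clock rings while some site within distance $r$ is exposed. The exposed set is determined by the clocks in $V$. By induction over the rings, the letters at unexposed sites are determined by the clocks and initial letters in $V$.

**Lemma 4.** *Let $k$ be large, $t\le(\log k)^{3/2}$ and $d\ge\ell$. The probability that some site at distance at least $d$ from $[k]\setminus V$ is exposed by time $t$ is at most $e^{-(2b+2)d}$.*

**Proof.** Such an exposure requires a path of $m=\lceil d/r\rceil$ steps of length at most $r$, entering $V$ from outside, whose clocks ring in order. There are at most $(3r)^m$ choices for the $m$ sites visited. For each choice, the expected number of ordered tuples of rings is $(\Lambda t)^m/m!$. The probability is therefore at most $(3er^2\Lambda t/d)^{d/r}$. Since $t/d\le(\log k)^{-1/2}$, the claim follows. □

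We now fix the parameters

$$s_0=2K(\log\ell+2b+1),\qquad p=\tfrac12e^{-2r\Lambda s_0},\qquad\delta=\frac p{24b\ell},\qquad w=\left\lceil\frac{6\ell^2}p\right\rceil.$$

Each of $s_0$, $\log(1/p)$, $\log(1/\delta)$ and $\log w$ is $O(\log\log k)$.

Divide $[k]$ into $N$ consecutive *cells* of length $2\ell+2r$, followed by a shorter remainder. Each cell consists of a *core* of $2\ell$ sites, with $r$ *guards* on either side.

**Lemma 5.** *Let $\omega$ be a random set of cores that contains each core independently with probability $p$. There are transition matrices $M_\omega$ such that $P_{s_0}=\mathbb EM_\omega$, and $M_\omega(z,\cdot)$ does not depend on the letters of $z$ in the cores belonging to $\omega$.*

**Proof.** For a local model on $2\ell$ sites, (4) gives $\|h_{K\log\ell}(x,\cdot)\|_2\le e^{2b}$. The spectral gap then gives $\|h_{s_0/2}(x,\cdot)-1\|_2\le e^{-1}$, so $h_{s_0}\ge\frac12$ by (5).

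Return to the full sequence, and call a cell *quiet* if none of its guards rings during $[0,s_0]$. Cells are quiet independently with probability $2p$, whatever the initial state. Condition on the set of quiet cells. Their cores evolve as local models with frozen guards, independently of one another and of the remaining sites. No site outside such a core is influenced by it.

By the first paragraph, the transition matrix of a quiet core is an equal mixture of two transition matrices. The first resamples the core from its stationary law given the guards. Choose between the two by independent fair coins, and let $\omega$ be the set of resampled cores. Take $M_\omega$ to be the transition matrix conditional on $\omega$. □

For a nonempty interval $J$, define

$$\rho_J(t)=\max\{\langle f,P_tf\rangle:\ f\text{ depends only on }x_J,\ \pi f=0,\ \|f\|_2=1\}.$$

Let $I_i=[i,i+w-1]\cap[k]$, write $\rho_i=\rho_{I_i}$, and put $R(t)=\sum_{i=1}^k\rho_i(t)$. The function $R$ is continuous, $R(0)=k$, and the spectral theorem gives

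$$R(t+u)\le e^{-\lambda_1u}R(t)\le e^{-u/K}R(t)\qquad(t,u\ge0).\tag{6}$$

So there is a unique $\theta$ with $R(\theta)=1$. A function of one site satisfies $\mathcal E(f)\le2\Lambda\|f\|_2^2$. Jensen's inequality, applied to its spectral measure, gives $\rho_i(t)\ge e^{-2\Lambda t}$. Consequently

$$\frac{\log k}{2\Lambda}\le\theta\le\frac{\log k}{\lambda_1}\le K\log k.\tag{7}$$

**Lemma 6.** *For large $k$ there is $\tau=\theta+O(\log\log k)$ such that $\frac12\le h_t(x,y)\le\frac32$ for all $x,y$ and all $t\ge\tau$. Furthermore, $t_*=\theta+O(\log\log k)$.*

**Proof.** Put $\sigma=\theta+K\log(1/p)$, so that $R(\sigma)\le p$. Put $s_1=K\log(1/\delta)$ and $t=s_1+\sigma/2$. Fix $x$ and let $\mu=P_t(x,\cdot)$. For a measure $\nu$ that is absolutely continuous with respect to a probability measure $\nu'$, write

$$\Phi(\nu\mid\nu')=\sum_{y:\,\nu'(y)>0}\nu(y)^{1+\delta}\nu'(y)^{-\delta}.$$

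Our first aim is to show that $\Phi(\mu P_{s_0}\mid\pi)\le2e^5$.

Let $S$ be the set of sites outside the cores in $\omega$, and call its maximal intervals *pieces*. The functional $\Phi$ is jointly convex, and does not increase when the same transition matrix is applied to both arguments. Since $\pi=\pi P_{s_0}$, Lemma 5 gives

$$\Phi(\mu P_{s_0}\mid\pi)\le\mathbb E\,\Phi(\mu M_\omega\mid\pi M_\omega)\le\mathbb E\,\Phi(\mu_S\mid\pi_S).\tag{8}$$

*Separating the pieces.* Fix $\omega$. The $\ell$-neighbourhoods $J^+$ of the pieces $J$ are disjoint. Run the chain $X$ from $x$, and define exposure in $J$ relative to $J^+$. For $y\in\mathcal A^J$, set

$$\bar\mu_J(y)=\mathbb P[X_t\text{ agrees with }y\text{ at every unexposed site of }J].$$

This event contains the event that $X_t$ equals $y$ on $J$, and it is determined by the clocks in $J^+$. Independence of the clocks gives $\mu_S\le\bigotimes_J\bar\mu_J$ pointwise. By (3),

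$$\Phi(\mu_S\mid\pi_S)\le2\prod_J\Phi(\bar\mu_J\mid\pi_J).\tag{9}$$

*Estimating one piece.* The total mass of $\bar\mu_J$ is $\mathbb Eq^{Y}$, where $Y$ counts the exposed sites of $J$. If $Y=m\ge1$, one of these sites has distance at least $\ell+m/2$ from $[k]\setminus J^+$. Since $q\le e^b$, Lemma 4 bounds the mass by

$$1+\sum_{m\ge1}e^{bm}e^{-(2b+2)(\ell+m/2)}\le1+k^{-2}.$$

Let $F=F_{x,J^+}$, and let $g$ be the conditional expectation of $P_tF$ given the letters in $J$. Then $g\pi_J$ is the law on $J$ at time $t$ of the chain started from $F\pi$. That chain has the same unexposed letters as the chain started from $x$. Hence $\bar\mu_J-g\pi_J$ is a nonnegative measure of mass at most $k^{-2}$.

Put $B=e^{b\delta|J^+|}$. By (2), the density of a unit point mass on $\mathcal A^J$ has $L^{1+\delta}$ norm at most $B$. The triangle inequality therefore gives

$$\|\bar\mu_J/\pi_J-g\|_{1+\delta}\le Bk^{-2}.$$

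For each $f$ allowed in the definition of $\rho_J$, (4) gives

$$\langle g-1,f\rangle=\langle P_{s_1}F,P_{\sigma/2}f\rangle\le B\rho_J(\sigma)^{1/2}.$$

Thus $\|g\|_{1+\delta}^2\le\|g\|_2^2\le1+B^2\rho_J(\sigma)$. Using $\rho_J\le1\le B$ and $1+\delta\le2$, we obtain

$$\Phi(\bar\mu_J\mid\pi_J)\le\Big(\sqrt{1+B^2\rho_J(\sigma)}+Bk^{-2}\Big)^2\le1+a_J,\tag{10}$$

where $a_J=e^{2b\delta|J^+|}\big(\rho_J(\sigma)+4k^{-2}\big)$.

*Averaging over the pieces.* Number the cores $1,\dots,N$, and regard $0$ and $N+1$ as always belonging to $\omega$. Let $J(u,v)$ be the piece that arises when $u<v$ are consecutive members of $\omega$. For large $k$ we have $|J(u,v)^+|\le6\ell(v-u)$. The first site $i(u)$ of this piece depends only on $u$, and is different for different $u$.

Given $u\in\omega$, the next member is $v$ with probability at most $(1-p)^{v-u-1}$. Let $Z_u$ be the conditional expectation of $\prod(1+a_J)$ over the pieces to the right of $u$, with $Z_{N+1}=1$. Conditioning on the next member gives

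$$Z_u\le(1+A_u)\max_{v>u}Z_v,\qquad A_u=\sum_{v>u}(1-p)^{v-u-1}a_{J(u,v)}.$$

Hence $Z_0\le\exp(\sum_uA_u)$. Since $p\le\frac12$ and $12b\delta\ell=p/2$,

$$A_u\le2\sum_{m=1}^{N+1-u}e^{-pm/2}\big(\rho_{J(u,u+m)}(\sigma)+4k^{-2}\big).$$

If $m\le\ell/p$, then $J(u,u+m)\subseteq I_{i(u)}$, so $\rho_{J(u,u+m)}\le\rho_{i(u)}$. For larger $m$ we use $\rho_J\le1$. We also have

$$\sum_{m\ge1}e^{-pm/2}\le\frac2p,\qquad\sum_{m>\ell/p}e^{-pm/2}\le\frac4pe^{-\ell/4}\le\frac2pk^{-2}.$$

It follows that $A_u\le(4/p)(\rho_{i(u)}(\sigma)+5k^{-2})$, and so

$$\sum_uA_u\le\frac4p\Big(R(\sigma)+\frac5k\Big)\le5.$$

Together with (8)–(10), this proves $\Phi(\mu P_{s_0}\mid\pi)\le2e^5$.

*Passing to a uniform bound.* We now know that $\|h_{t+s_0}(x,\cdot)\|_{1+\delta}\le2e^5$ for every $x$. Lemma 3 gives $\|h_{t+s_0+s_1}(x,\cdot)\|_2\le2e^5$. By the spectral gap, $\|h_s(x,\cdot)-1\|_2\le2e^{-2}$ whenever $s\ge t+s_0+s_1+7K$. By (5), the first assertion holds with

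$$\tau=2(t+s_0+s_1+7K)=\theta+O(\log\log k).$$

*Comparing with $t_*$.* Since $\operatorname{tr}P_\tau=\sum_x\pi(x)h_\tau(x,x)\le\frac32$, we have $t_*\le\tau$.

For the other direction, let $\sigma'=\theta-K\log(4w)$, which is positive by (7). By (6), $R(\sigma')\ge4w$. So some residue class $\mathcal I\subseteq[k]$ modulo $2w$ satisfies $\sum_{i\in\mathcal I}\rho_i(\sigma')\ge2$. Let $f_i$ attain $\rho_i(\sigma')$. Lemma 2 gives $|\langle f_i,f_j\rangle|\le Ce^{-cw}\le1/k$ for distinct $i,j\in\mathcal I$, so the Gram matrix of these functions has norm at most 2. If $(\phi_j)$ is an orthonormal eigenbasis with $\phi_0=1$, then

$$2\le\sum_{j\ge1}e^{-\lambda_j\sigma'}\sum_{i\in\mathcal I}\langle f_i,\phi_j\rangle^2\le2\sum_{j\ge1}e^{-\lambda_j\sigma'}.$$

By (1), $t_*\ge\sigma'$. □

**Proof of Theorem 1.** Condition on the lengths of all edges other than the chosen one. The likelihood of $T=t$ has the form

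$$L(t)=\sum_{z_1,z_2}\pi(z_1)\pi(z_2)\,h_t(z_1,z_2)\,L_1(z_1)L_2(z_2).$$

Here $z_1,z_2$ are the sequences at the ends of the chosen edge, and $L_1,L_2\ge0$ are the conditional probabilities of the data on its two sides. By Lemma 6, $L(t)$ varies by a factor of at most 3 over $t\ge\tau$. The conditional posterior probability of $T>\tau+u$ is therefore at most

$$\frac{\int_{\tau+u}^\infty L(t)e^{-\psi t}\,dt}{\int_\tau^\infty L(t)e^{-\psi t}\,dt}\le3e^{-\psi u}.$$

Average over the posterior of the other lengths, and use $\tau\le t_*+C\log\log k$. The remaining assertions follow from Lemma 3, Lemma 6 and (7). □

**Corollary 7.** *Let $T_{\max}$ be the greatest edge length in the tree. For all large $k$ and all data $D$,*

$$\mathbb E[T\mid D]\le t_*+C\log\log k+\frac3\psi,\qquad
\mathbb E[T_{\max}\mid D]\le t_*+C\log\log k+\frac{1+\log(6n)}\psi.$$

**Proof.** Integrating the tail in Theorem 1 gives the first bound. The tree has fewer than $2n$ edges, so the corresponding tail for $T_{\max}$ is at most $\min\{1,6ne^{-\psi u}\}$. Integrating this gives the second. □

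When the sites are independent, $C\log\log k$ can be replaced by $C$ in these posterior bounds. Indeed, let $\lambda^{(i)}$ be the spectral gap at site $i$. Then $h_t$ is a product whose $i$th factor is within $e^{b-\lambda^{(i)}t}$ of 1, and (1) gives $\sum_ie^{-\lambda^{(i)}t_*}\le1$. So one may take $\tau=t_*+O(1)$.

## 3. Lower bounds for extremal data

We now show that $t_*$ cannot be replaced by a substantially smaller time, for any local model or any edge.

**Theorem 8.** *There is a constant $C$ such that the following holds for $k\ge k_0(q,r,\gamma,\psi)$. For every local model, every tree with $n$ leaves and every chosen edge, there are data $D$ with*

$$\mathbb P\big[T<t_*-C\log(n\log k)\mid D\big]\le\frac1k.$$

With Theorem 1, this shows that on a fixed tree the posterior for these data concentrates within $O(\log\log k)$ of $t_*$. More generally, $T/t_*\to1$ in posterior probability whenever $n=k^{o(1)}$.

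**Proof.** We construct a nonnegative weight on data sets whose expectation is very small when $T$ is too short. Put $\kappa=1/(4\gamma^2)$. Fix $\varepsilon\in(0,\frac12]$ with $\Lambda(e^{3\varepsilon}-1)\le\kappa$, and let

$$\eta=\varepsilon e^{-6b},\qquad\sigma=\theta-K\log(6wn\ell/\eta),\qquad s_2=K\log w,\qquad t_1=\sigma-2s_2.$$

By Lemma 6, $t_1\ge t_*-C\log(n\log k)$. It therefore suffices to find $D$ with $\mathbb P[T<t_1\mid D]\le1/k$, and we may assume $t_1>0$.

By (6), $R(\sigma)\ge6wn\ell/\eta$. So some residue class $\mathcal I\subseteq[k]$ modulo $6w$ satisfies

$$\eta\sum_{i\in\mathcal I}\rho_i(\sigma)\ge n\ell.\tag{11}$$

For $i\in\mathcal I$, let $U_i$ and $V_i$ be the $w$- and $2w$-neighbourhoods of $I_i$. The intervals $V_i$ are separated by at least $w\ge\ell$ sites.

*A weight on pairs of sequences.* Let $f_i$ attain $\rho_i(\sigma)$, and define

$$g_i(x)=\langle F_{x,U_i},P_{s_2}f_i\rangle.$$

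This is the conditional expectation of $P_{s_2}f_i$ given $x_{U_i}$, so $\pi g_i=0$ and $\|g_i\|_2\le1$. Applying (4) with $1/w$ in place of $\delta$ gives $|g_i|\le e^{3b}$.

By (2), $|f_i|\le e^{bw/2}$. Coupling two chains whose initial states agree on $U_i$, and applying Lemma 4, gives

$$\|g_i-P_{s_2}f_i\|_\infty\le2e^{bw/2}e^{-(2b+2)w}\le k^{-2}.$$

Since $\langle f_i,P_sf_i\rangle$ decreases in $s$, it follows that

$$\langle g_i,P_tg_i\rangle\ge\langle f_i,P_{t+2s_2}f_i\rangle-2k^{-2}\ge\rho_i(\sigma)-2k^{-2}\qquad(0\le t\le t_1).\tag{12}$$

Define

$$G(x,y)=\prod_{i\in\mathcal I}\big(1-\eta g_i(x)g_i(y)\big),\qquad\Gamma(t)=\mathbb E\,G(X_0,X_t),$$

where $X$ is the stationary chain. Each factor lies in $[1-\varepsilon,1+\varepsilon]$ and has mean 1 under $\pi\otimes\pi$. By (3), $(\pi\otimes\pi)G\ge\frac14$. Lemma 6 then gives

$$\Gamma(t)\ge\tfrac18\qquad(t\ge\tau).\tag{13}$$

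Now let $t\le t_1$. Let $W_i$ be the $i$th factor of $G(X_0,X_t)$ if no site of $U_i$ is exposed by time $t$ relative to $V_i$, and let $W_i=1+\varepsilon$ otherwise. Then $G(X_0,X_t)\le\prod_iW_i$, and $W_i$ depends only on the clocks and initial letters in $V_i$. By Lemma 4 and (12),

$$\mathbb EW_i\le1-\eta\rho_i(\sigma)+2k^{-2}.$$

Independence of the clocks, (3) and (11) give

$$\Gamma(t)\le2\prod_{i\in\mathcal I}\mathbb EW_i\le3e^{-n\ell}\qquad(0\le t\le t_1).\tag{14}$$

*Extending the weight to the tree.* Let $v_1,v_2$ be the ends of the chosen edge, and root the process at $v_1$. Set $H(D)=G(x,y)$ if all leaves on the side of $v_1$ carry the same sequence $x$ and all leaves on the side of $v_2$ carry the same sequence $y$. Set $H(D)=0$ otherwise. We claim that

$$\mathbb E[H(D)\mid\text{all edge lengths}]\le\Gamma(T).\tag{15}$$

Changing one letter of $x$ or $y$ multiplies $G(x,y)$ by at most $(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$. Let $\alpha_j(z,x)$ be the probability that all leaves on the side of $v_j$ carry $x$, given that $v_j$ carries $z$. The two sides are independent given the sequences at $v_1,v_2$. So (15) follows once we show that

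$$\sum_x\alpha_j(z,x)e^{3\varepsilon d_H(z,x)}\le1,\tag{16}$$

where $d_H$ is the Hamming distance. This is immediate if $v_j$ is a leaf. Otherwise, two edge-disjoint paths, of lengths $s\le s'$, lead from $v_j$ to leaves on its side. Hence $\alpha_j(z,x)\le P_s(z,x)P_{s'}(z,x)$.

The number of letters changed in time $s$ is at most $k$, and is also at most the number of rings, which is Poisson with mean $\Lambda ks$. By the choice of $\varepsilon$,

$$\sum_xP_s(z,x)e^{3\varepsilon d_H(z,x)}\le e^{\kappa k\min(s,1)}.$$

To bound $P_{s'}(z,x)$ we use a birth–death comparison, as in [3]. When the chain has $m$ mismatches with $x$, this number increases at rate at least $(k-m)/\gamma$ and decreases at rate at most $\gamma m$. It therefore stochastically dominates the number of ones among $k$ independent two-state chains started at 0, with upward rate $1/\gamma$ and downward rate $\gamma$. Each of these is in state 1 at time $s'$ with probability

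$$\frac{1-e^{-(\gamma+1/\gamma)s'}}{1+\gamma^2}\ge\kappa\min(s',1).$$

Thus $P_{s'}(z,x)\le e^{-\kappa k\min(s',1)}$ for all $z,x$. Since $s\le s'$, this proves (16), and hence (15).

*Choosing the data.* By (14) and (15),

$$\mathbb E\big[H(D)\mathbf 1_{\{T<t_1\}}\big]\le3e^{-n\ell}.$$

On an edge of exponential length, no clock rings with probability $\psi/(\psi+\Lambda k)$. Restrict to the event that $T\ge\tau$ and no clock rings on any other edge. Then (13) gives

$$\mathbb EH(D)\ge\frac18e^{-\psi\tau}\Big(\frac\psi{\psi+\Lambda k}\Big)^{2n}\ge k^{-C'n},$$

where $C'$ depends only on $q,r,\gamma,\psi$. The ratio of these two expectations is a weighted average of the numbers $\mathbb P[T<t_1\mid D]$. One of these numbers is therefore at most $3e^{-n\ell}k^{C'n}$. Since $\ell\ge(\log k)^2$, this is at most $1/k$ for large $k$, uniformly in $n$. □

We do not determine whether the $\log\log k$ terms in Theorems 1 and 8 can be reduced for general local models.

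## 4. The constant in the translation-invariant case

Consider translation-invariant rates on $\mathcal A^{\mathbb Z}$, of range $r$ and with values in $[1/\gamma,\gamma]$. Assume that they are reversible with respect to a translation-invariant probability measure $\pi^\infty$. Let

$$\lambda=\inf_f\frac{\mathcal E^\infty(f)}{\operatorname{Var}_{\pi^\infty}f},$$

where $\mathcal E^\infty$ is the Dirichlet form and $f$ ranges over nonconstant functions of finitely many sites. Functions of finitely many sites form a core for the generator in $L^2(\pi^\infty)$ [12, Chapters I and IV], so $\lambda$ is the spectral gap of the infinite system.

**Theorem 9.** *For each $k$, take any local model on $[k]$ that has these rates at the sites $r<i\le k-r$. Then $\lambda>0$ and $t_*/\log k\to1/\lambda$. Consequently, for each fixed tree, chosen edge and $\psi>0$,*

$$\lim_{k\to\infty}\ \max_D\ \mathbb P\Big[T>\frac c\lambda\log k\ \Big|\ D\Big]=\begin{cases}0,&c>1,\\1,&c<1.\end{cases}$$

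**Proof.** Define $\rho^\infty(t)$ in the same way as $\rho_J(t)$, using an interval of $w$ sites in the infinite system. Then $\rho^\infty(t)\le e^{-\lambda t}$. Given $\xi>0$, fix a function of finitely many sites whose quotient in the definition of $\lambda$ is at most $\lambda+\xi$. Once $w$ is large enough to contain its support, Jensen's inequality gives $\rho^\infty(t)\ge e^{-(\lambda+\xi)t}$ for all $t$.

Suppose $3w^2\le i\le k-3w^2$, and let $V,V'$ be the $w^2$- and $2w^2$-neighbourhoods of $I_i$. By detailed balance, $\pi$ and $\pi^\infty$ have the same conditional laws on $V'$, given the $r$ letters on each side. Applying Lemma 2 on both sides of $V$ shows that each such law has a marginal on $V$ within $Ce^{-c'w^2}$ of $\pi_V$ in total variation, for a constant $c'>0$. By averaging, the same holds for $\pi_V^\infty$.

Couple the two stationary initial states accordingly, and use the same clocks in $V$. By Lemma 4, the two processes agree on $I_i$ at times $0$ and $\theta$, except with probability $Ce^{-c'w^2}$, after adjusting the constants. In either system, a function on $I_i$ of mean 0 and variance 1 is bounded by $e^{bw/2}$. Its variance, and its covariance between these two times, therefore change by at most $Ce^{bw-c'w^2}$ on passing to the other system. Hence

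$$|\rho_i(\theta)-\rho^\infty(\theta)|\le k^{-2}$$

for large $k$.

There are at most $6w^2$ other indices. By (7), together they contribute at most $6w^2e^{-\theta/K}=o(1)$ to $R(\theta)=1$. It follows that $k\rho^\infty(\theta)\to1$, and so

$$\lambda\theta\le\log k+o(1),\qquad(\lambda+\xi)\theta\ge\log k-o(1).$$

Since $\xi$ is arbitrary and $\theta\le K\log k$, we obtain $\lambda\ge1/K$ and $\theta/\log k\to1/\lambda$. Lemma 6 transfers this limit to $t_*$. The final assertion follows from Theorems 1 and 8. □

For identical independent sites, $\lambda$ is the spectral gap of the single-site rate matrix. Thus the Jukes–Cantor model, with one expected substitution per site per unit time, has threshold $\frac34\log k$.

For an example with interaction, let $\mathcal A=\{-1,1\}$ and let site $i$ flip at rate $1-\frac\beta2x_i(x_{i-1}+x_{i+1})$, where $0\le\beta<1$. This is Glauber's chain [13], whose spectral gap is known to be $2(1-\beta)$ (see [5], where time is scaled differently). The threshold is

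$$\frac{\log k}{2(1-\beta)}.$$

At $\beta=0$ and $n=2$, Theorem 9 recovers Theorem 1 of [1] and shows that its constant $\frac12$ is optimal.
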